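# Lower bounds on the rate of convergence for variational inequalities with dual solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Tang proved that a projection-type method converges for continuous variational inequalities with a dual solution, without the usual condition that every solution be a dual solution. They left the rate of convergence open. We show that removing this condition limits the rate of every deterministic or randomized method based on evaluations of the mapping. Let $n\geqslant2$ and $\kappa>1$. Let $F:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz, have a dual solution, and satisfy $\operatorname{dist}(x,F^{-1}(0))\leqslant\kappa\|F(x)\|^\theta$. The error is measured from the iterate to its limit. For $\theta=1$ and fixed $\kappa$, the best worst-case asymptotic cost is $\kappa^{n+o(n)}$ evaluations per digit, and no rate, however slow, holds uniformly in $n$. For $0<\theta<1$, the best worst-case error after $k$ evaluations has order $k^{-\theta/(n(1-\theta))}$. Under the removed condition, the extragradient method attains these orders with $2$ in place of $n$. Our lower bounds hold already for semistrictly quasimonotone mappings. A planar example shows that the limit of the Zhu–Tang method need not be a dual solution, and that convergence can be arbitrarily slow when it is.

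*Keywords:* Generalized variational inequality, dual variational inequality, error bound, rate of convergence, lower bound.

*2020 MSC:* 90C33, 90C60, 65K15.

## 1. Introduction

Given a nonempty closed convex set $C\subseteq\mathbb R^n$ and a mapping $F:C\rightrightarrows\mathbb R^n$, the generalized variational inequality $\mathrm{GVI}(F,C)$ asks for $x\in C$ and $\xi\in F(x)$ with
$$\langle\xi,y-x\rangle\geqslant0,\quad\forall y\in C.$$
Its dual problem asks for $x\in C$ with
$$\langle\eta,y-x\rangle\geqslant0,\quad\forall y\in C,\ \forall\eta\in F(y).$$
We write $\mathrm{SOL}$ and $\mathrm{SOL}_D$ for the two solution sets. The elements of $\mathrm{SOL}_D$ are called dual, or Minty, solutions.

Many projection methods for this problem descend from the extragradient method of Korpelevič [7]. Those of Li and He [8] and Fang and He [4] were analyzed under the following condition, for which we keep the label used in [16]:

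(A3) $\mathrm{SOL}\subseteq\mathrm{SOL}_D$.

Under (A3), the distance from the iterates $x^k$ to each solution is nonincreasing. A Lipschitz condition and an error bound then give a rate for $\operatorname{dist}(x^k,\mathrm{SOL})$; see [4, 5, 8, 14]. The same rate holds for the distance to the limit $\bar x$, because $\|x^k-\bar x\|\leqslant2\operatorname{dist}(x^k,\mathrm{SOL})$.

For continuous single-valued mappings, Ye and He [15] obtained convergence of the whole sequence under the weaker assumption

(H1) $\mathrm{SOL}_D\neq\emptyset$.

Zhu and Tang [16], and also Burachik and Díaz Millán [3], did so for continuous set-valued mappings. In [16, Section 5], Zhu and Tang point out that the rate is difficult to analyze without (A3). They ask whether their limit is a dual solution, and they expect at least a sublinear rate if it is.

Much has since been learned about approximate solutions under (H1). Anagnostides, Farina, Sandholm and Zhang [1] compute an $\varepsilon$-solution of a Lipschitz problem on a compact set in time polynomial in $n$ and $\ln(1/\varepsilon)$. Soleymani, Farina and Jaillet [13] treat set-valued mappings through resolvents. However, approximate solutions for different values of $\varepsilon$ need not be close to one another. The paper [1] also gives an exponential lower bound for approximating a *dual* solution, but the mappings used for it vanish outside a ball, so an ordinary solution is easy to find. This leaves the question of how fast a method can converge to a solution of its own choice.

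We answer this question for $n\geqslant2$, $C=\mathbb R^n$, and $1$-Lipschitz mappings that have a dual solution in the unit ball and satisfy
$$\operatorname{dist}(x,\mathrm{SOL})\leqslant\kappa\|F(x)\|^\theta,\quad\forall x\in\mathbb R^n,\tag{1.1}$$
where $\kappa>1$ and $0<\theta\leqslant1$. Let $x^k$ be the output of any deterministic or randomized method after $k$ evaluations of $F$. In the worst case, the following statements hold (Theorems 4.4 and 4.6).

(a) If $\theta=1$, then reducing $\|x^k-\bar x\|$ by the factor $e$ takes asymptotically at least
$$N:=\frac{10^{-5}\,\kappa^n}{n^2\ln(7n)\ln(7n\kappa)}\tag{1.2}$$
evaluations, provided that $N\geqslant1$.

(b) If $\theta=1$, then no estimate $\|x^k-\bar x\|\leqslant\omega_k$ with $\omega_k\to0$ is valid in all dimensions, however close $\kappa$ is to $1$.

(c) If $\theta<1$, then $\|x^k-\bar x\|$ is not $o(k^{-\theta/(n(1-\theta))})$.

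(d) A method cannot converge to the dual solution at any prescribed rate, even for $n=2$.

A covering search that makes no use of (H1) matches (c), and it matches (a) up to a factor polynomial in $n$ and logarithmic in $\kappa$. Under (A3), in contrast, $O(\kappa^2)$ evaluations suffice in (a), and the order $k^{-\theta/(2(1-\theta))}$ is attained in (c).

Two classical ideas enter the proofs: a Lipschitz function can hide a narrow well, and very flat level sets can hide the position of a minimizer; see [10]. The covering search belongs to the branch-and-bound tradition of [9, 11], and [2] gives related lower bounds for Lipschitz optimization. Those bounds make it expensive to find a nearly optimal value. Under (H1), however, small residuals are cheap to find. Our construction therefore has infinitely many groups of solutions. Their union is easy to approach, but each single group is hard to approach.

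## 2. Preliminaries

We denote by $B$ the closed unit ball, by $e_1,\dots,e_n$ the standard basis, and by $P_U$ the projection onto a nonempty closed convex set $U$. A set is *$a$-separated* if its distinct points are at distance at least $a$. We will use the standard inequality (see [5, Lemma 2.4])
$$\|P_U(x)-w\|^2\leqslant\|x-w\|^2-\|x-P_U(x)\|^2,\quad\forall w\in U.\tag{2.1}$$

**Definition 2.1** (see [6]). A mapping $F:\mathbb R^n\to\mathbb R^n$ is *semistrictly quasimonotone* if $\langle F(x),y-x\rangle>0$ implies both $\langle F(y),y-x\rangle\geqslant0$ and $\langle F(z),y-x\rangle>0$ for some $z\in(\frac{x+y}2,y)$.

**Definition 2.2.** The class $\mathcal F_n(\kappa,\theta)$ consists of the $1$-Lipschitz, semistrictly quasimonotone mappings $F:\mathbb R^n\to\mathbb R^n$ such that, for $C=\mathbb R^n$, the bound (1.1) holds and $\mathrm{SOL}_D=\{x^*\}$ for some $x^*\in B$.

For these mappings $\mathrm{SOL}=F^{-1}(0)$, and the assumptions of [16] are satisfied.

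**Definition 2.3.** A *method* produces outputs $x^k$ and evaluation points $y^k$ for $k\geqslant0$. Both are measurable functions of $F(y^0),\dots,F(y^{k-1})$ and of a random seed that is independent of $F$.

A method may know $n$, $\kappa$ and $\theta$. Its memory and its other computations are unrestricted. If it stops, we let it repeat its last output.

**Remark 2.4.** For comparison we recall what the classical argument gives [7, 14]. Let $C=\mathbb R^n$, let $F$ be $1$-Lipschitz and satisfy (1.1), and put
$$w_j=x_j-\tfrac12F(x_j),\qquad x_{j+1}=x_j-\tfrac12F(w_j).$$
For $z\in\mathrm{SOL}_D$, the inequality $\langle F(w_j),w_j-z\rangle\geqslant0$ yields
$$\|x_{j+1}-z\|^2-\|x_j-z\|^2\leqslant\tfrac14\|F(w_j)-F(x_j)\|^2-\tfrac14\|F(x_j)\|^2\leqslant-\tfrac3{16}\|F(x_j)\|^2.$$

(i) Under (H1) alone, one of the first $j$ iterates is within $O(j^{-\theta/2})$ of $\mathrm{SOL}$, with a constant independent of $n$.

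(ii) Under (A3), the numbers $\Delta_j=\operatorname{dist}(x_j,\mathrm{SOL})$ satisfy $\Delta_{j+1}^2\leqslant\Delta_j^2-\frac3{16}(\Delta_j/\kappa)^{2/\theta}$, and $\|x_j-\bar x\|\leqslant2\Delta_j$. Hence $\|x_j-\bar x\|\leqslant2\Delta_0e^{-3j/(32\kappa^2)}$ if $\theta=1$, and $\|x_j-\bar x\|=O(j^{-\theta/(2(1-\theta))})$ if $\theta<1$.

The following covering bound is needed only for the upper estimate. Rogers proves it for $n\geqslant9$, and for $n\leqslant8$ it follows from the volume bound $(3R)^n$.

**Lemma 2.5** ([12]). *There is an absolute constant $c_0$ such that every ball of radius $R\geqslant1$ in $\mathbb R^n$ can be covered by at most $c_0n^{5/2}R^n$ unit balls.*

**Lemma 2.6.** *Let $(\mathcal G_j)$ be a filtration, and let $\Omega_j\in\mathcal G_{j+1}$ satisfy $\mathbb P(\Omega_j\mid\mathcal G_j)\geqslant\frac12$ for all $j\geqslant0$. The probability that at most $j/4$ of the events $\Omega_0,\dots,\Omega_{j-1}$ occur is at most $e^{-j/8}$. In particular, almost surely more than $j/4$ of them occur for all large $j$.*

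*Proof.* Let $S$ be the number of these events that occur. Successive conditioning gives $\mathbb E\,3^{-S}\leqslant(2/3)^j$. Hence $\mathbb P(S\leqslant j/4)\leqslant(3^{1/4}\cdot2/3)^j\leqslant e^{-j/8}$. The last assertion follows from the Borel–Cantelli lemma. □

The next lemma adapts the familiar random covering argument. It gives a set that is always dense in $B$ at the scale $\delta$, but is unlikely to come much closer than $\delta$ to a given point.

**Lemma 2.7.** *Let $0<\delta\leqslant\frac1{14}$ and $A:=18n\delta^{-1}\ln(1/\delta)$. There is a random finite $\delta^2$-separated set $X\subset B$ such that*

(i) *every realization satisfies $\operatorname{dist}(x,X)\leqslant(1+4\delta)\sqrt{\operatorname{dist}^2(x,B)+\delta^2}$ for all $x\in\mathbb R^n$;*

(ii) *$\mathbb P(\operatorname{dist}(x,X)\leqslant h\delta)\leqslant Ah^n$ for each $x\in\mathbb R^n$ and $h>0$.*

*Proof.* Let $Y$ be a maximal $\delta^2$-separated subset of $B$, so that $|Y|\leqslant(3/\delta^2)^n$. For $y\in Y$ put
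$$W_y:=\{(1-\delta^2)y+w:\ \|w\|\leqslant\delta,\ -\delta^2\leqslant\langle w,y\rangle\leqslant0\}.$$
Since $(1-\delta^2)^2+\delta^2\leqslant1$, we have $W_y\subseteq B$. Also, $W_y$ contains a half-ball of radius $\delta$ compressed by the factor $\delta$ along its axis. Thus $\operatorname{vol}W_y\geqslant\frac12\delta^{n+1}\operatorname{vol}B$.

Take $M:=\lceil2\delta^{-n-1}\ln(2|Y|)\rceil$ independent uniform points in $B$, and note that $M\leqslant9n\delta^{-n-1}\ln(1/\delta)$. With probability at least $\frac12$, every $W_y$ contains one of these points. Condition on this event, and let $X$ be a maximal $\delta^2$-separated subset of the points, selected greedily. The probability in (ii) is at most $2M(h\delta)^n\leqslant Ah^n$.

For (i), put $d=\operatorname{dist}(x,B)$ and $y_0=P_B(x)$, so that $x-y_0=dy_0$. Choose $y\in Y$ within $\delta^2$ of $y_0$, then a sampled point $(1-\delta^2)y+w\in W_y$, and then $z\in X$ within $\delta^2$ of that point. We have $\|z-y_0-w\|\leqslant3\delta^2$ and $|\langle w,y_0\rangle|\leqslant2\delta^2$. Therefore
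$$\|dy_0-w\|^2\leqslant d^2+4d\delta^2+\delta^2\leqslant(1+2\delta)(d^2+\delta^2).$$
It follows that $\|x-z\|\leqslant(1+\delta)\sqrt{d^2+\delta^2}+3\delta^2\leqslant(1+4\delta)\sqrt{d^2+\delta^2}$. □

## 3. Construction

In this section we define a random mapping and verify that each realization belongs to $\mathcal F_n(\kappa,\theta)$. Its direction will hide the dual solution, and its length will hide the other solutions. Fix $n\geqslant2$, $\kappa>1$, $\theta\in(0,1]$, a positive sequence $\omega_k\to0$, and a number $\delta$ with
$$0<\delta\leqslant\min\{\tfrac1{14},\tfrac17\ln\kappa\}.\tag{3.1}$$

**Step 1: the direction.** Choose integers $1\leqslant k_1<k_2<\cdots$ with $\omega_{k_l}\leqslant16^{-l}$. For $i\geqslant0$, put $\varepsilon_i=\frac12$ if $i=4k_l$ for some $l$, and $\varepsilon_i=2^{-i-2}$ otherwise. Define
$$\alpha_0=\beta_0=1,\quad\alpha_{i+1}=(1-\varepsilon_i)\alpha_i,\quad\beta_{i+1}=\varepsilon_i\beta_i/8,\quad T_i=\operatorname{diag}(\alpha_i,\beta_i,\dots,\beta_i).$$
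Then $\beta_i\leqslant\alpha_i\to0$. Since $\prod_{i\geqslant0}(1-2^{-i-2})\geqslant\frac12$, we also have
$$\alpha_{4k_l}\geqslant2^{-l}.\tag{3.2}$$
Let $u_i$ be uniform on $[-1,1]$ and $v_i$ be uniform on $\{-1,1\}$, all independent. Set
$$c^0=0,\qquad c^{i+1}=c^i+\frac{\varepsilon_i}4T_i(u_ie_1+v_ie_2),\qquad E_i=c^i+T_iB.$$
The set $T_i^{-1}(E_{i+1}-c^i)$ lies in the ball about $0$ of radius $\frac{\sqrt2}4\varepsilon_i+1-\varepsilon_i\leqslant1-\frac{\varepsilon_i}2$. Hence
$$E_{i+1}+\tfrac12\varepsilon_i\beta_iB\subseteq E_i.\tag{3.3}$$
Because $\beta_{i+1}<\varepsilon_i\beta_i/4$, we also have
$$v_i\langle x-c^i,e_2\rangle>0,\quad\forall x\in E_{i+1}.\tag{3.4}$$
The ellipsoids $E_i$ have exactly one common point $x^*\in B$. Its first coordinate is $\frac14\sum_i\varepsilon_i\alpha_iu_i$.

Put $Q_i(x)=\|T_i^{-1}(x-c^i)\|^2-1$. Extend this to a family of strictly convex quadratic functions by
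$$Q_s=(i+1-s)Q_i+(s-i)Q_{i+1}\quad(i\leqslant s\leqslant i+1),\qquad Q_s=Q_0+s\quad(s<0).$$
On the shell $S_i:=E_i\setminus\operatorname{int}E_{i+1}$ we have $Q_i\leqslant0\leqslant Q_{i+1}$, and $Q_{i+1}-Q_i>0$ by (3.3). Define
$$\ell(x)=i-\frac{Q_i(x)}{Q_{i+1}(x)-Q_i(x)}\ \text{ on }S_i,\qquad\ell(x)=-Q_0(x)\ \text{ on }S_{-1}:=\mathbb R^n\setminus\operatorname{int}E_0,$$
and $\ell(x^*)=+\infty$. These formulas agree on common boundaries. For $x\neq x^*$ we have $Q_{\ell(x)}(x)=0>Q_{\ell(x)}(x^*)$, so the gradient of the quadratic $Q_{\ell(x)}$ does not vanish at $x$. Let $G(x)$ be this gradient divided by its norm.

**Lemma 3.1.**

(i) *If $x\neq x^*$, $y\neq x$ and $\ell(y)\geqslant\ell(x)$, then $\langle G(x),y-x\rangle<0$.*

(ii) *$G$ is $1$-Lipschitz on $S_{-1}$. For $i\geqslant0$, it is $L_i$-Lipschitz on $S_i$, where $L_i\geqslant1$ depends neither on $n$ nor on the random variables.*

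*Proof.* (i) Put $s=\ell(x)$. We claim that $Q_s(y)\leqslant0$. If $s<0$, this is immediate from the definitions. Let $i\leqslant s<i+1$ with $i\geqslant0$. If $y\in E_{i+1}$, then $Q_i(y)$ and $Q_{i+1}(y)$ are both nonpositive. Otherwise $y\in S_i$, and $s'\mapsto Q_{s'}(y)$ increases on $[i,i+1]$ and vanishes at $\ell(y)\geqslant s$. This proves the claim. Strict convexity now gives $\langle\nabla Q_s(x),y-x\rangle<Q_s(y)-Q_s(x)\leqslant0$.

(ii) On $S_{-1}$ we have $G(x)=x/\|x\|$. For $i\geqslant0$, translate $c^i$ to the origin. For each sign $v_i$, the formula for $G$ is smooth in $(x,u_i)$ near the compact set $\{(x,u_i):|u_i|\leqslant1,\ x\in S_i\}$. This gives a nonrandom Lipschitz constant. Any two points lie in a subspace of dimension at most $4$ that contains $e_1$ and $e_2$. On such a subspace, $G$ is the mapping that the construction gives in that dimension. So the largest of the constants for $n=2,3,4$ serves for every $n$. □

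**Step 2: a function with hidden zeros.** Let $0<\rho_0\leqslant1$, and assume that $\rho_0^{1-\theta}\leqslant\frac15$ if $\theta<1$. For $j\geqslant0$ define
$$R_j=\delta\rho_j,\qquad t_j=\begin{cases}e^{6\delta}R_j/\kappa,&\theta=1,\\(4R_j)^{1/\theta},&\theta<1,\end{cases}\qquad\lambda_j=\frac{R_j}{t_j},\qquad\rho_{j+1}=\frac{\delta t_j}{10}.$$
If $\theta=1$, then $\lambda_j=\kappa e^{-6\delta}$. If $\theta<1$, then $t_j\leqslant\rho_j\leqslant\rho_0$ by induction, and $\lambda_j=\frac14t_j^{\theta-1}\geqslant\frac54$. In both cases, (3.1) gives
$$\lambda_j\geqslant1+\delta,\qquad\rho_{j+1}\leqslant\delta^2\rho_j/10.\tag{3.5}$$
Let $\Gamma_0\subset\mathbb R^n$ be nonempty and $6\rho_0$-separated. Let $X_1,X_2,\dots$ be independent copies of the set in Lemma 2.7, and put
$$\Gamma_{j+1}=\Gamma_j+(\rho_j-\rho_{j+1})X_{j+1},\qquad K_j=\Gamma_j+\rho_jB,\qquad Z=\bigcap_jK_j.$$
By (3.5) and induction, $\Gamma_j$ is $6\rho_j$-separated. Thus $K_j$ is a union of balls at mutual distance at least $4\rho_j$, and $K_{j+1}\subseteq K_j$. Each of these balls meets $Z$. The ball of $K_{j+1}$ determined by $c\in\Gamma_j$ and $z\in X_{j+1}$ lies in $c+\rho_jB$ and contains the point $c+\rho_jz$. Finally, set
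$$d_j=\operatorname{dist}(\cdot,K_j),\quad D_j=\sqrt{d_j^2+R_j^2},\quad b_j=\max\{d_j,D_j/\lambda_j\},\quad g=\inf_jb_j,$$
$$V_0=\mathbb R^n,\qquad V_{j+1}=\{x:\ d_{j+1}(x)<D_j(x)/\lambda_j\}.$$

**Lemma 3.2.**

(i) *The function $g$ is $1$-Lipschitz, and $|g-\operatorname{dist}(\cdot,\Gamma_0)|\leqslant\rho_0$. Its zero set is $Z$, which contains no nondegenerate segment.*

(ii) *$\operatorname{dist}(x,Z)\leqslant(1+5\delta)D_j(x)$ for all $x$ and $j$.*

(iii) *If $x\in V_{j+1}$, then $d_{j+1}(x)<\rho_j$, $\ d_{j+1}^2(x)-d_j^2(x)\leqslant t_j^2$, and $x\in V_j$.*

(iv) *If $x\notin V_{j+1}$, then $g(x)=\min_{l\leqslant j}b_l(x)$ and $\operatorname{dist}(x,Z)\geqslant t_j$.*

*Proof.* (i) Every $b_j$ is $1$-Lipschitz, and hence so is $g$. On $Z$ we have $b_j=t_j\to0$. If $x\notin K_j$, then $b_l(x)\geqslant d_j(x)>0$ for $l\geqslant j$, and $b_l(x)\geqslant t_l$ for $l<j$, so $g(x)>0$. Consequently $d_0\leqslant g\leqslant\operatorname{dist}(\cdot,Z)$, which gives the stated estimate. A segment in $Z$ lies in a single ball of each $K_j$, so it is a point.

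(ii) Apply Lemma 2.7(i) to a ball of $K_j$ nearest to $x$. This gives $\operatorname{dist}(x,Z)\leqslant(1+4\delta)D_j(x)+2\rho_{j+1}$, and $2\rho_{j+1}\leqslant\delta R_j\leqslant\delta D_j(x)$.

(iii) At $x$ we have $\lambda_j^2d_{j+1}^2<d_j^2+R_j^2\leqslant d_{j+1}^2+R_j^2$. The first inequality gives $d_{j+1}^2-d_j^2\leqslant t_j^2$. Both together give $d_{j+1}^2<R_j^2/(\lambda_j^2-1)<\rho_j^2$. If $j\geqslant1$, it follows that $d_j<\rho_j\leqslant t_{j-1}\leqslant D_{j-1}/\lambda_{j-1}$, that is, $x\in V_j$.

(iv) Here $d_{j+1}(x)\geqslant b_j(x)\geqslant t_j$. It remains to note that $b_l\geqslant d_{j+1}$ for $l>j$, and that $\operatorname{dist}(\cdot,Z)\geqslant d_{j+1}$. □

**Step 3: the mapping.** Choose a nonincreasing sequence of positive numbers $a_i$ with
$$a_i\leqslant\min\Big\{\frac{\varepsilon_i\beta_i}6,\frac\delta{2L_i}\Big\},\qquad\text{and}\quad(2a_0)^{1-\theta}\leqslant\tfrac15\ \text{ if }\theta<1.\tag{3.6}$$
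We take this sequence to depend only on $\omega$, $\delta$ and $\theta$. Let $\Gamma^0$ be a fixed maximal $a_0$-separated subset of $\mathbb R^n$. For $i\geqslant1$, let $\Gamma^i$ be the translate by $c^i$ of a fixed maximal $a_i$-separated subset of $T_iB$.

For each $i$, apply Step 2 with $\Gamma_0=\Gamma^i$ and $\rho_0=a_i/6$. Use random sets $X^i_1,X^i_2,\dots$ that are independent of each other and of all other random variables. Denote the resulting function by $g^i$ and its zero set by $Z^i$. Define
$$\varphi=\inf_ig^i,\qquad F(x)=\frac{\varphi(x)}{1+\delta}\,G(x)\quad(x\neq x^*),\qquad F(x^*)=0.$$

**Lemma 3.3.** *Every realization of $F$ belongs to $\mathcal F_n(\kappa,\theta)$, and its dual solution is $x^*$. Moreover,*
$$\mathrm{SOL}=\{x^*\}\cup\bigcup_{i\geqslant0}Z^i,\qquad\varphi=\min_{l\leqslant i}g^l\ \text{ on }\mathbb R^n\setminus E_i.\tag{3.7}$$

*Proof.* By Lemma 3.2(i), we have $g^0\leqslant2a_0$ everywhere, and
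$$\operatorname{dist}(\cdot,E_i)-a_i\leqslant g^i\leqslant\operatorname{dist}(\cdot,E_i)+2a_i\quad(i\geqslant1).$$
If $x\notin E_i$ and $l>i$, then (3.3) and (3.6) give
$$g^l(x)\geqslant\operatorname{dist}(x,E_{i+1})-a_i\geqslant\operatorname{dist}(x,E_i)+2a_i\geqslant g^i(x).$$
Also $\varphi(x^*)\leqslant2a_i\to0$. This proves (3.7). By Baire's theorem and Lemma 3.2(i), $\mathrm{SOL}$ contains no nondegenerate segment.

Next, $\varphi$ is $1$-Lipschitz, and $\varphi\leqslant2a_i$ on $S_i$. Thus $\varphi G$ is Lipschitz on $S_i$ with constant $1+2a_iL_i\leqslant1+\delta$. The same holds on $S_{-1}$, where $\varphi\leqslant2a_0$. A segment that avoids $x^*$ splits into finitely many subsegments, each lying in one of the sets $S_i$, $i\geqslant-1$. Since $F$ is continuous at $x^*$, it is $1$-Lipschitz on $\mathbb R^n$.

We now verify (1.1). If $\theta=1$, Lemma 3.2(ii) gives $\operatorname{dist}(x,Z^i)\leqslant(1+5\delta)\kappa e^{-6\delta}g^i(x)$ for each $i$. Hence
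$$\operatorname{dist}(x,\mathrm{SOL})\leqslant(1+5\delta)(1+\delta)e^{-6\delta}\kappa\|F(x)\|\leqslant\kappa\|F(x)\|.$$
If $\theta<1$, then $D_j\leqslant d_j+\frac14t_j^\theta\leqslant b_j+\frac14b_j^\theta$. By (3.6), $\varphi\leqslant\frac14\varphi^\theta$. Taking the infimum over $j$ and $i$, we obtain
$$\operatorname{dist}(x,\mathrm{SOL})\leqslant(1+5\delta)\big(\varphi(x)+\tfrac14\varphi(x)^\theta\big)\leqslant\tfrac12(1+5\delta)(1+\delta)\|F(x)\|^\theta\leqslant\|F(x)\|^\theta.$$

Suppose that $\langle F(x),y-x\rangle>0$, and let $z\in(x,y]$. Lemma 3.1(i) forces $\ell(z)<\ell(x)$. A second application of it gives $\langle G(z),y-x\rangle>0$. Thus $\langle F(z),y-x\rangle\geqslant0$, with strict inequality whenever $z\notin\mathrm{SOL}$. Such points $z$ are dense in the segment, so $F$ is semistrictly quasimonotone.

Finally, Lemma 3.1(i) gives $\langle G(z),z-x^*\rangle>0$ for $z\neq x^*$, so $x^*\in\mathrm{SOL}_D$. If $x\neq x^*$, choose $z\in(x^*,x)$ outside $\mathrm{SOL}$. Then $\langle F(z),z-x\rangle<0$, so $x\notin\mathrm{SOL}_D$. □

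## 4. Convergence analysis

Fix a method and apply it to the random mapping $F$. We will repeatedly use the following observation. If a mapping $\widetilde F$ agrees with $F$ at $y^0,\dots,y^{k-1}$, then the runs on $F$ and $\widetilde F$ with the same seed agree up to and including $x^k$ and $y^k$. We adopt the conventions $\min\emptyset=\infty$ and $\infty+m=\infty$.

**Lemma 4.1.** *For every $l\geqslant1$,*
$$\mathbb P\big(\|x^{k_l}-x^*\|\leqslant4^{-l}\big)\leqslant e^{-l/2}+2^{3-l}.$$

*Proof.* Let $\mathcal H_i$ be the $\sigma$-field generated by the seed, all the random sets of Step 3, and $u_0,v_0,\dots,u_{i-1},v_{i-1}$. Let $F_i$ equal $F$ outside $E_i$ and $0$ on $E_i$. By (3.7), $F_i$ is determined by $\mathcal H_i$.

Put $\sigma_i=\min\{k:y^k\in E_i\}$. The runs on $F$ and $F_i$ agree up to the index $\sigma_i$. Hence $\sigma_i$ is $\mathcal H_i$-measurable, and so is $y^{\sigma_i}$ when $\sigma_i<\infty$. By (3.4), this point can belong to $E_{i+1}$ for at most one value of $v_i$. Therefore
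$$\mathbb P(\sigma_{i+1}\geqslant\sigma_i+1\mid\mathcal H_i)\geqslant\tfrac12.$$

Take $i=4k_l$. By Lemma 2.6, we have $\sigma_i\geqslant k_l$ except with probability at most $e^{-i/8}\leqslant e^{-l/2}$. In that case $x^{k_l}$ equals the corresponding output $\tilde x$ of the run on $F_i$, which is $\mathcal H_i$-measurable. Given all random variables except $u_i$, the first coordinate of $x^*$ is uniform on an interval of length $\varepsilon_i\alpha_i/2$. By (3.2), this length is at least $2^{-l-2}$. So $\mathbb P(\|\tilde x-x^*\|\leqslant4^{-l})\leqslant2\cdot4^{-l}\cdot2^{l+2}=2^{3-l}$. □

Now fix $i$, and let the symbols of Step 2 refer to $g^i$. Let $\mathcal G_j$ be generated by the seed and by all random variables of the construction except $X^i_{j+1},X^i_{j+2},\dots$. Then $K_j$ and $V_j$ are determined by $\mathcal G_j$.

Let $F^{(j)}$ be obtained from $F$ by replacing $g^i$ with $\min_{l\leqslant j}b_l$. This mapping is determined by $\mathcal G_j$, and it equals $F$ outside $V_{j+1}$ by Lemma 3.2(iv). With $A$ as in Lemma 2.7, put
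$$p_j:=A(1+\delta)^n\lambda_j^{-n}.$$

**Lemma 4.2.** *For every $\mathcal G_j$-measurable point $x$ and every $h\in(0,1]$,*
$$\mathbb P(x\in V_{j+1}\mid\mathcal G_j)\leqslant p_j,\qquad\mathbb P(d_{j+1}(x)<hR_j\mid\mathcal G_j)\leqslant A(h+\delta/\lambda_j)^n.$$

*Proof.* Consider the event
$$d_{j+1}(x)<\rho_j,\qquad d_{j+1}^2(x)-d_j^2(x)\leqslant h^2R_j^2.\tag{4.1}$$
It contains the second event of the lemma. For $h=1/\lambda_j$ it contains the first, by Lemma 3.2(iii). So it suffices to bound its conditional probability by $A(h+\delta/\lambda_j)^n$.

Suppose that (4.1) holds, and let $w$ be a point of $K_{j+1}$ nearest to $x$. It lies in a ball $U=c+\rho_jB$ of $K_j$ with $\operatorname{dist}(x,U)<\rho_j$. At most one ball of $K_j$ is this close to $x$. Hence $U$ is determined by $\mathcal G_j$, and $\operatorname{dist}(x,U)=d_j(x)$.

By (2.1), $\|P_U(x)-w\|\leqslant hR_j$. Moreover, $w$ is within $2\rho_{j+1}\leqslant\delta R_j/\lambda_j$ of the set $c+\rho_jX^i_{j+1}$. Thus
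$$\operatorname{dist}\Big(\frac{P_U(x)-c}{\rho_j},X^i_{j+1}\Big)\leqslant\Big(h+\frac\delta{\lambda_j}\Big)\delta.$$
Since $X^i_{j+1}$ is independent of $\mathcal G_j$, Lemma 2.7(ii) gives the bound. □

**Lemma 4.3.** *Let $\tau_j=\min\{k:x^k\in V_j\text{ or }y^k\in V_j\}$. Then $\tau_j$ is $\mathcal G_j$-measurable, $0=\tau_0\leqslant\tau_1\leqslant\cdots$, and for every integer $m\geqslant1$,*
$$\mathbb P(\tau_{j+1}<\tau_j+m\mid\mathcal G_j)\leqslant2mp_j.$$

*Proof.* The sets $V_j$ decrease by Lemma 3.2(iii), so the times $\tau_j$ are nondecreasing. The runs on $F$ and $F^{(j)}$ agree up to the index $\tau_{j+1}\geqslant\tau_j$. Hence $\tau_j$ can be read from the run on $F^{(j)}$, and it is $\mathcal G_j$-measurable.

If $\tau_{j+1}<\tau_j+m$, then $V_{j+1}$ contains one of the $2m$ points of that run with indices $\tau_j,\dots,\tau_j+m-1$. These points are $\mathcal G_j$-measurable, so Lemma 4.2 applies to each of them. □

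We can now prove the main result.

**Theorem 4.4.** *Let $n\geqslant2$, $\kappa>1$, $\theta\in(0,1]$, and let $\omega_k\to0$ be a positive sequence. There is a random mapping $F\in\mathcal F_n(\kappa,\theta)$, with dual solution $x^*$, such that the outputs of any given method almost surely satisfy the following.*

(i) *$\limsup_{k\to\infty}\|x^k-x^*\|/\omega_k=\infty$.*

(ii) *If $\theta=1$ and the number $N$ in* (1.2) *is at least $1$, then*
$$\liminf_{k\to\infty}\|x^k-\bar x\|^{1/k}\geqslant e^{-1/N},\quad\forall\bar x\in\mathrm{SOL}\setminus\{x^*\}.$$

(iii) *If $\theta<1$, then*
$$\limsup_{k\to\infty}k^{\theta/(n(1-\theta))}\|x^k-\bar x\|>0,\quad\forall\bar x\in\mathrm{SOL}\setminus\{x^*\}.$$

*Proof.* Use the construction with $\delta=\frac17\min\{1/n,\ln\kappa\}$. By Lemma 4.1 and the Borel–Cantelli lemma, almost surely $\|x^{k_l}-x^*\|>4^{-l}\geqslant4^l\omega_{k_l}$ for all large $l$. This proves (i).

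By (3.7), every other solution lies in one of the countably many sets $Z^i$. It therefore suffices to fix $i$ and prove (ii) and (iii) with $\operatorname{dist}(x^k,Z^i)$ in place of $\|x^k-\bar x\|$.

*Case 1: $\theta=1$ and $N\geqslant1$.* Then $\kappa^n\geqslant e$, so $\delta=1/(7n)$ and $A=126n^2\ln(7n)$. The number $p=p_j$ does not depend on $j$, and
$$p\leqslant Ae^{7\delta n}\kappa^{-n}\leqslant343n^2\ln(7n)\kappa^{-n}\leqslant\tfrac14.$$
Put $m=\lfloor1/(4p)\rfloor$, so that $m\geqslant1/(8p)$. By Lemma 4.3, we may apply Lemma 2.6 to the events $\{\tau_{j+1}\geqslant\tau_j+m\}$. Almost surely, $\tau_j\geqslant jm/4$ for all large $j$.

For large $k$ and $j=\lfloor4k/m\rfloor$ we therefore have $k<\tau_{j+1}$. Lemma 3.2(iv) gives
$$\operatorname{dist}(x^k,Z^i)\geqslant t_j=t_0q^j\geqslant t_0q^{4k/m},\qquad q:=\frac{\delta^2}{10\lambda_0}.$$
Since $\ln(1/q)\leqslant\ln(490n^2\kappa)\leqslant3\ln(7n\kappa)$, we get
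$$\frac4m\ln\frac1q\leqslant96\,p\ln(7n\kappa)\leqslant\frac1N.$$
This proves (ii).

*Case 2: $\theta<1$.* Now $\lambda_j\to\infty$ and $p_j\to0$. Put $m_j=\lfloor1/(4p_j)\rfloor$, and define $h\in(0,1)$ by $A(2h)^n=\frac14$. Let $\tilde x^k,\tilde y^k$ be the run on $F^{(j)}$, and consider the event
$$\Omega_j:=\{\tilde y^0,\dots,\tilde y^{m_j-1}\notin V_{j+1}\ \text{ and }\ d_{j+1}(\tilde x^{m_j})\geqslant hR_j\}\in\mathcal G_{j+1}.$$
As soon as $\delta/\lambda_j\leqslant h$, Lemma 4.2 gives $\mathbb P(\Omega_j\mid\mathcal G_j)\geqslant\frac12$. By Lemma 2.6, almost surely infinitely many $\Omega_j$ occur. On $\Omega_j$ we have $x^{m_j}=\tilde x^{m_j}$, and so
$$\operatorname{dist}(x^{m_j},Z^i)\geqslant hR_j=\frac h4(4\lambda_j)^{-\theta/(1-\theta)}.$$
Finally, $m_j/\lambda_j^n$ has a positive limit. This proves (iii). □

Taking $\omega_k=1/\ln(k+2)$ and applying Fubini's theorem, we obtain a fixed mapping on which the method is slow whichever solution it approaches.

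**Corollary 4.5.** *Let $n\geqslant2$, $\kappa>1$ and $\theta\in(0,1]$, and assume that $N\geqslant1$ if $\theta=1$. For every method there is $F\in\mathcal F_n(\kappa,\theta)$ such that, for almost every seed and every $\bar x\in\mathrm{SOL}$,*
$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\geqslant e^{-1/N}\quad\text{if }\theta=1,$$
$$\limsup_{k\to\infty}k^{\theta/(n(1-\theta))}\|x^k-\bar x\|>0\quad\text{if }\theta<1.$$

These statements are asymptotic in $k$ for fixed $n$. For $\theta=1$ they still leave room for a sublinear estimate that is valid in all dimensions. The next theorem excludes it.

**Theorem 4.6.** *Let $\kappa>1$ and $\varepsilon>0$, and let $\omega_k\to0$ be a positive sequence. For all sufficiently large $n$, there is a random mapping $F\in\mathcal F_n(\kappa,1)$ with the following property. For any given method, with probability at least $1-\varepsilon$, no $\bar x\in\mathrm{SOL}$ satisfies*
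$$\|x^k-\bar x\|\leqslant\omega_k,\quad\forall k\geqslant0.\tag{4.2}$$

*Proof.* Use the construction with $\delta=\frac1{14}\min\{1,\ln\kappa\}$. Then $k_l$, $\alpha_i$ and $a_i$ do not depend on $n$, and $p_0\leqslant A\kappa^{-n/2}\to0$ as $n\to\infty$.

Choose $l$ with $e^{-l/2}+2^{3-l}\leqslant\varepsilon/2$. For $i\geqslant1$, every point of $Z^i$ is within $2\alpha_i+a_i$ of $x^*$. Choose $I$ such that $2\alpha_i+a_i\leqslant\frac12\cdot4^{-l}$ for all $i>I$. Then choose $k$ with $\omega_k<\delta a_I/(6\kappa)$. This bound is smaller than the number $t_0$ belonging to each of $g^0,\dots,g^I$. None of $l$, $I$, $k$ depends on $n$.

By Lemma 4.1, $\|x^{k_l}-x^*\|>4^{-l}$ except with probability at most $\varepsilon/2$. By Lemma 4.3 with $j=0$ and $m=k+1$, together with Lemma 3.2(iv), we have
$$\operatorname{dist}(x^k,Z^0\cup\dots\cup Z^I)>\omega_k$$
except with probability at most $2(k+1)(I+1)p_0$. This is at most $\varepsilon/2$ for large $n$.

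Suppose that both inequalities hold and that $\bar x\in\mathrm{SOL}$ satisfies (4.2). The first inequality gives $\|\bar x-x^*\|>4^{-l}-16^{-l}>\frac12\cdot4^{-l}$. Hence $\bar x\in Z^0\cup\dots\cup Z^I$, and the second inequality contradicts (4.2). □

To see how sharp Corollary 4.5 is, we record what a covering search of the type used in [9, 11] achieves. It applies to general $\mathrm{GVI}(F,C)$. Let $F$ have nonempty compact values, fix $\mu,L>0$, and put
$$\operatorname{res}(x):=L^{-1}\min_{\xi\in F(x)}\|x-P_C(x-\mu\xi)\|,\quad x\in C.$$
The zero set of this function is $\mathrm{SOL}$. For $F\in\mathcal F_n(\kappa,\theta)$ and $L=\mu$, it equals $\|F(x)\|$.

**Proposition 4.7.** *Suppose that $\operatorname{res}$ is $1$-Lipschitz and that $\operatorname{dist}(x,\mathrm{SOL})\leqslant\kappa\operatorname{res}(x)^\theta$ on $C$, where $\kappa>1$ and $\theta\in(0,1]$ are known. There is a deterministic method whose outputs after $k$ evaluations of $\operatorname{res}$ converge to some $\bar x\in\mathrm{SOL}$, with*
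$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\leqslant\exp\Big(-\frac1{c_1n^{7/2}\kappa^n}\Big)\quad\text{if }\theta=1,$$
$$\|x^k-\bar x\|=O\big(k^{-\theta/(n(1-\theta))}\big)\quad\text{if }\theta<1.$$
*Here $c_1$ is an absolute constant.*

*Proof.* Take $z_0\in C$, and stop if it is a solution. Otherwise put $s_j=(\frac n{n+1})^j\operatorname{res}(z_0)$. Given $z_j\in C$ with $\operatorname{res}(z_j)\leqslant s_j$, the ball $z_j+\kappa s_j^\theta B$ contains a solution. Cover this ball by balls of radius $s_{j+1}$ that meet it. Among the projections of their centers onto $C$, let $z_{j+1}$ be one with the least residual.

Since $P_C$ is nonexpansive, we have $\operatorname{res}(z_{j+1})\leqslant s_{j+1}$ and $\|z_{j+1}-z_j\|\leqslant\kappa s_j^\theta+s_{j+1}$. Hence $z_j$ converges to a solution $\bar x$, and $\|z_j-\bar x\|=O(s_j^\theta)$. By Lemma 2.5, stage $j$ needs at most
$$c_0n^{5/2}\max\{1,e\kappa^ns_j^{-n(1-\theta)}\}$$
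evaluations.

Let $x^k$ be the latest point $z_j$ available after $k$ evaluations. If $\theta=1$, then $j\geqslant k/(ec_0n^{5/2}\kappa^n)-2$ and $s_j\leqslant s_0e^{-j/(n+1)}$. If $\theta<1$, summing the costs gives $k=O(s_j^{-n(1-\theta)})$. Both estimates follow. □

We finish with the two specific questions of [16, Section 5]. The following example concerns the algorithm of that paper. It applies even when the error is measured by the distance to the whole solution set.

For single-valued $F$ and $C=\mathbb R^n$, Algorithm 3.1 of [16] has parameters $\gamma,\sigma\in(0,1)$ and $\mu\in(0,1/\sigma)$. At iteration $k$ it puts $r=\mu F(x^k)$ and backtracks over powers $\eta$ of $\gamma$ until
$$\langle F(x^k)-F(x^k-\eta r),r\rangle\leqslant\sigma\|r\|^2.\tag{4.3}$$
It then sets $z^k=x^k-\eta r$ and obtains $x^{k+1}$ by projecting $x^k$ onto $\bigcap_{j\leqslant k}\{v:\langle F(z^j),v-z^j\rangle\leqslant0\}$.

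**Example 4.8.** Let $C=\mathbb R^2$ and $0\leqslant\nu_j\leqslant2^{-j}$. Put $Z=\{0\}\cup\{(2^{-j},\nu_j):j\geqslant1\}$, and define
$$F(x)=\sigma\operatorname{dist}(x,Z)\frac x{\|x\|}\quad(x\neq0),\qquad F(0)=0.$$
Run the algorithm from $x^0=(1,0)$. Then

(i) $F$ is Lipschitz, $\mathrm{SOL}=Z$, $\mathrm{SOL}_D=\{0\}$, and $\operatorname{dist}(x,\mathrm{SOL})=\|F(x)\|/\sigma$;

(ii) if all $\nu_j$ are zero, the limit is $(\frac12,0)\notin\mathrm{SOL}_D$;

(iii) for every positive sequence $\omega_k\to0$, the $\nu_j$ can be chosen so that the limit is the dual solution and $\limsup_k\operatorname{dist}(x^k,\mathrm{SOL})/\omega_k=\infty$.

*Proof.* (i) Since $\operatorname{dist}(x,Z)\leqslant\|x\|$, the mapping $F$ is $3\sigma$-Lipschitz. Clearly $\mathrm{SOL}=Z$ and $0\in\mathrm{SOL}_D$. As $Z$ is countable, uniqueness of the dual solution follows as in Lemma 3.3.

(ii) Put $f(s)=\operatorname{dist}((s,0),Z)$. This function is $1$-Lipschitz, and $f(s)\leqslant s$ for $s\geqslant0$. Suppose that $x^k=(s_k,0)$ with $s_k>0$ and $f(s_k)>0$. Since $\mu\sigma<1$, all trial points lie on the positive first axis, where $F$ is $\sigma$-Lipschitz. Hence (4.3) accepts the first trial value $\eta$. Also $F(z^k)\neq0$, and the new half-space is $\{v:v_1\leqslant z^k_1\}$. By induction, $x^{k+1}=z^k$, that is,
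$$s_{k+1}=s_k-bf(s_k),\qquad b:=\eta\mu\sigma\in(0,1).$$
Thus $s_k$ decreases to the largest zero of $f$ in $[0,1]$. If all $\nu_j$ vanish, this zero is $\frac12$.

(iii) Choose integers $m_j\geqslant j$ such that $\omega_k\leqslant4^{-j}$ for $k\geqslant m_j$, and put $\nu_j=2^{-j-3-m_j}$. Then $s_k\to0$. Fix $j$, and let $w_k=\max\{2^{-j}-s_k,0\}+\nu_j$. From $f(s)\leqslant|s-2^{-j}|+\nu_j$ we get $w_{k+1}\leqslant2w_k$, while $w_0=\nu_j$.

Let $k$ be the first index with $w_k\geqslant2^{-j-3}$. Then $k\geqslant m_j$ and $w_k<2^{-j-2}$, so that $2^{-j-4}\leqslant2^{-j}-s_k<2^{-j-2}$. Comparing first coordinates, we find $\operatorname{dist}(x^k,Z)\geqslant2^{-j-4}\geqslant2^{j-4}\omega_k$. Since $j$ is arbitrary, (iii) follows. □

## 5. Concluding remarks

Condition (A3) is not needed for convergence, as [16] shows, but the classical rates do not survive its removal. Under (H1) and the error bound (1.1), the best worst-case rate of convergence to a solution is essentially that of a search which ignores (H1). A dual limit does not restore a rate, by Theorem 4.4(i) and Example 4.8.

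The lower bounds for general methods concern the distance to one solution. They do not extend to the distance from the best iterate to $\mathrm{SOL}$, which has a rate independent of $n$ by Remark 2.4(i). Our mappings are only Lipschitz, and we make no claim about smooth or semialgebraic mappings. For $\theta=1$, the two bounds on the cost per digit differ by a factor polynomial in $n$ and logarithmic in $\kappa$, and the lower bound requires $N\geqslant1$.
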